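\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\title{A direct proof of the ESS for seasonal consumers\\ facing rare mutants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers of an exhaustible resource divide one season between feeding and
laying eggs. A mutant starts with the same energy as the residents and is too
rare to affect the resource. In this model, Bernhard, Grognard, Mailleret and
Akhmetzhanov found that the collective optimum can be invaded when it contains
a singular phase, and that another singular arc gives an evolutionarily stable
strategy (ESS).

We deduce both facts from one identity, which writes the mutant's fitness as
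an integral that the ESS maximizes at each instant. The proof needs no adjoint
variable, maximum principle or Hamilton--Jacobi equation. It holds for all
positive coefficients and season lengths, all nonnegative initial energies and
all positive initial resource levels. It shows that every measurable deviation
from the ESS, on a set of times of positive measure, is strictly worse.
\end{abstract}

\section{Introduction}

\subsection{Context and contribution}

The allocation of an organism's effort between growth and reproduction is a
classical application of optimal control \cite{PS}. Akhmetzhanov, Grognard and
Mailleret \cite{AGM} studied it for a population that depletes its own food,
and computed the schedule that maximizes the common number of offspring. In a
long season this schedule has a singular phase, during which the consumers
hold back and spare the resource.

Natural selection need not preserve such restraint. The main result of
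Bernhard, Grognard, Mailleret and Akhmetzhanov \cite{BGMA} is that a rare
mutant can exploit it, whereas a schedule built on a different singular arc is
an ESS in the sense of \cite{MSP}. Their derivation reduces the
Hamilton--Jacobi equation by homogeneity, writes its characteristics,
differentiates the switch functions to locate the arcs, and examines a switch
function along the tributaries. Uniqueness of the mutant's best reply is
stated there without a separate argument. The companion paper \cite{AGMB}
computes the best reply to the cooperative schedule, again by characteristics.
That method is also used for a related model of plant pathogens in
\cite{YGMHB}.

We give a shorter proof of the result of \cite{BGMA}, uniqueness of the best
reply included. We add a total derivative to the mutant's criterion and then
compare integrands. This device is old. It underlies Miele's use of Green's
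theorem \cite{Mi}, the theory of most rapid approach paths \cite{SS,Se} and
Krotov's sufficient conditions \cite{Kr}. Our contribution is the function to
be differentiated: it is quadratic in the mutant's energy below the switch line
and affine above it. With this choice the free endpoint leaves no boundary
term, and each phase of the season is settled in one line. The model and both
strategies are those of \cite{AGM,BGMA}, but no result of these papers is
assumed.

Section~\ref{s:field} defines the strategies and Section~\ref{s:main} proves
the theorem. The rest is not needed for that proof. Section~\ref{s:rem}
recovers the side results of \cite{BGMA}, and the appendix verifies that the
cooperative strategy is the collective optimum.

\subsection{The model}

Let $a,b,c,T>0$. A \emph{control} is a measurable function $[0,T]\to[0,1]$,
the share of time spent feeding. Controls that agree almost everywhere are
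identified. When the residents use $u$ and the mutant uses $u_m$, their
energies $p,p_m$ and the resource $n$ obey
\[
\dot p=-ap+bnu,\qquad \dot p_m=-ap_m+bnu_m,\qquad \dot n=-cnu,
\]
with $p(0)=p_m(0)\ge0$ and $n(0)>0$. The numbers of eggs laid are
\[
J(u)=\int_0^T(1-u)p\,\dd t,\qquad J_m(u,u_m)=\int_0^T(1-u_m)p_m\,\dd t,
\]
so that $J_m(u,u)=J(u)$. The residents' history does not depend on $u_m$. As in
\cite{BGMA}, $u$ is \emph{uninvadable} if $u_m=u$ maximizes $J_m(u,\cdot)$, and
it is an ESS if this maximizer is unique.

Replacing $(t,T,n,c)$ by $(at,aT,bn/a,c/a)$ multiplies both criteria by $a$
and reduces the model to $a=b=1$. We assume this from now on. We put $x=p/n$
and $x_m=p_m/n$. Both are nonnegative, and
\begin{equation}\label{xdot}
\dot x=-x+(1+cx)u .
\end{equation}

\section{Fields of trajectories}\label{s:field}

\subsection{The switch line and the singular arcs}

Define
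\[
\ell(t)=1-\e^{t-T},\quad \hat t=T-\ln2,\quad
\phi^\circ(r)=\frac{2r}{2+cr},\quad \phi^\star(r)=\frac{2r-1}{cr}.
\]
Thus $\dot\ell=\ell-1$, $\ell(\hat t)=1/2$ and $\ell(T)=0$, and $\phi^\star$ is
strictly increasing on $(0,\infty)$. The \emph{switch line} is the graph of
$\ell$ over $[\hat t,T]$. We continue it to $t<\hat t$ by a \emph{singular
arc}, obtained by solving \eqref{xdot} backward from $(\hat t,1/2)$ with
$u=\phi^\circ(x)$ or with $u=\phi^\star(x)$. Call the two complete curves
$\xi^\circ$ and $\xi^\star$. (In the original units the two singular controls
are $2ax/(2b+cx)$ and $(2ax-b)/(cx)$, and the arcs end at $t=T-(\ln2)/a$,
$x=b/(2a)$.)

The first arc solves $\dot\xi=c\xi^2/(2+c\xi)$. Hence
\begin{equation}\label{arc0}
0<\phi^\circ(\xi^\circ)<\xi^\circ<\tfrac12<\ell\qquad(t<\hat t).
\end{equation}
The second solves $\dot\xi=\xi-1+\phi^\star(\xi)$. The right-hand side is
increasing in $\xi$, negative at $1/2$ and positive at $1$. In backward time
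the arc therefore rises from $1/2$ towards the zero of that function, and
$\phi^\star(\xi^\star)<1-\xi^\star$. Moreover $\e^{-t}(\ell-\xi^\star)$
vanishes at $\hat t$ and has derivative $-\e^{-t}\phi^\star(\xi^\star)<0$
before. Hence
\begin{equation}\label{arc1}
0<\phi^\star(\xi^\star)<\tfrac12<\xi^\star<\ell\qquad(t<\hat t).
\end{equation}
In particular, both singular controls are feasible.

\subsection{The two strategies}

Let $\xi$ be either curve. Play $u=1$ if $x(0)<\xi(0)$, and $u=0$ if
$x(0)>\xi(0)$, until $x$ first meets $\xi$, if it ever does. If they meet
before $\hat t$, follow the singular arc until $\hat t$. Finish with $u=0$.
This defines the \emph{cooperative strategy} $u^\circ$ for $\xi=\xi^\circ$, and
the strategy $u^\star$ for $\xi=\xi^\star$.

Feeding stops before $T$ because $\xi(T)=0$. When $t\ge\hat t$ and $u=0$, the
derivative of $\e^t(x-\ell)$ is $\e^t(1-2\ell)\ge0$, so the trajectory cannot
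fall back below the switch line. Thus all but finitely many instants $t$ lie in
one of four phases, some of which may be empty:
\begin{center}
\begin{tabular}{lll}
(F) & feeding & $u=1$ on $[0,t]$, and $0<x<\xi$;\\
(R) & early reproduction & $t<\hat t$, $u=0$ on $[0,t]$, and $x>\xi$;\\
(S) & singular phase & $t<\hat t$, $x=\xi$, and $u$ is the singular control;\\
(E) & end of season & $t>\hat t$, $u=0$, and $x\ge\ell$.
\end{tabular}
\end{center}
Since $\xi\le\ell$, both strategies have $u=0$ wherever $x>\ell$.

\section{Uninvadable strategy}\label{s:main}

\begin{theorem}
For all coefficients and initial data allowed in the model:
\begin{enumerate}
\item[(i)] If $u^\circ$ has a singular phase, then
$J_m(u^\circ,u_m)>J(u^\circ)$ for some control $u_m$.
\item[(ii)] $J_m(u^\star,u_m)<J(u^\star)$ for every control $u_m\ne u^\star$.
Thus $u^\star$ is uninvadable and is an ESS.
\end{enumerate}
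\end{theorem}

\subsection{An identity for the mutant's fitness}

Let $u$ be either strategy and $u_m$ any control. Put
\[
z=\min(x,\ell),\qquad z_m=\min(x_m,\ell),\qquad
g_u(r)=r-\Bigl(1-\frac{cu}{2}\Bigr)r^2,
\]
and consider
\[
W=p_mz_m-\tfrac12nz_m^2 .
\]
This is a Lipschitz function of time. It vanishes at $T$, and $W(0)$ does not
depend on $u_m$. Where $x_m\neq z_m$ we have $z_m=\ell$ locally, so that
$\dot z_m=z_m-1$. Therefore, almost everywhere,
\[
\dot W/n=(u_m-x_m)z_m+(x_m-z_m)(z_m-1)+\tfrac12cuz_m^2,
\]
which rearranges to
\[
\dot W+(1-u_m)p_m=n\bigl[g_u(z_m)-u_m(x_m-z_m)\bigr].
\]
Integrate, and subtract the same equality for $u_m=u$, in which $u(x-z)=0$.
This gives
\begin{equation}\label{key}
\boxed{\;J_m(u,u_m)-J(u)=\int_0^Tn\bigl[g_u(z_m)-g_u(z)-u_m(x_m-z_m)\bigr]\dd t.\;}
\end{equation}
The term $-u_m(x_m-z_m)$ is never positive. The rest is governed by
\begin{equation}\label{gprime}
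g_u'(r)=1-2r+cur=cr\,[u-\phi^\star(r)]\qquad(r>0).
\end{equation}

\subsection{The cooperative strategy can be invaded}

Let $u=u^\circ$. Choose a nonzero $C^1$ function $\psi\ge0$ with compact support
in the interior of the singular phase, and set
$u_m=u+\varepsilon(\dot\psi+\psi)/n$. Then $p_m=p+\varepsilon\psi$. By
\eqref{arc0}, for small $\varepsilon>0$ we have $u_m\in[0,1]$, and
$x\le x_m<1/2<\ell$ on the support of $\psi$. The integrand of \eqref{key}
vanishes off this support and equals $n[g_u(x_m)-g_u(x)]$ on it. By
\eqref{gprime}, $g_u$ is strictly increasing on $[0,1/2]$, so the integral is
positive. This proves (i).

\subsection{The strategy $u^\star$ cannot be invaded}\label{s:ess}

Let $u=u^\star$. The difference $\delta=p_m-p$ satisfies
\begin{equation}\label{delta}
\dot\delta=-\delta+n(u_m-u),\qquad\delta(0)=0,
\end{equation}
so $p_m\le p$ in (F) and $p_m\ge p$ in (R). With \eqref{arc1}, the four phases
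give:
\begin{center}
\begin{tabular}{lll}
(F) & $z_m\le z$, & and $\phi^\star(z)<1=u$ because $z<\xi^\star$;\\
(R) & $z_m\ge z$, & and $\phi^\star(z)>0=u$ because $z>1/2$;\\
(S) & & $\phi^\star(z)=u$ because $z=\xi^\star$;\\
(E) & $z_m\le\ell=z$, & and $\phi^\star(z)<0=u$ because $z<1/2$.
\end{tabular}
\end{center}
In every case $(z_m-z)[u-\phi^\star(z)]\le0$. Since $\phi^\star$ is strictly
increasing,
\[
g_u(z_m)-g_u(z)=\int_z^{z_m}cr\,[u-\phi^\star(r)]\,\dd r\le0,
\]
with equality only if $z_m=z$. By \eqref{key}, $J_m(u,u_m)\le J(u)$.

Suppose that equality holds. Then $z_m=z$ and $u_m(x_m-z_m)=0$ almost
everywhere. If $x_m>x$, then $x_m>z_m$, so $u_m=0$. If $x>x_m$, then $x>z$, so
$u=0$. Hence $\delta\,(u_m-u)\le0$ almost everywhere, and \eqref{delta} shows
that $\delta^2$ is nonincreasing. So $\delta\equiv0$, and \eqref{delta} gives
$u_m=u$. This proves (ii). \qed

\section{Further remarks}\label{s:rem}

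\subsection{Comparison of the two strategies}

If $y$ is the solution of \eqref{xdot} for another control $v$, with
$y(0)=x(0)$, then
\begin{equation}\label{comp}
\dot y-\dot x=(cv-1)(y-x)+(1+cx)(v-u).
\end{equation}
So every trajectory lies between the trajectories $x^0$ and $x^1$ of the
constant controls $0$ and $1$. It can equal one of them at time $t$ only by
using that control on all of $[0,t]$.

If $\hat t\le0$, the two strategies coincide. Otherwise, for either strategy
and $t\le\hat t$, the list of phases shows that $x(t)$ is the point of
$[x^0(t),x^1(t)]$ nearest to $\xi(t)$. If $x^0(\hat t)<1/2<x^1(\hat t)$, both
strategies therefore have a singular phase. For a fixed initial state this
happens in all sufficiently long seasons. In the remaining case they use the
same constant control up to $\hat t$, and $u^\circ=u^\star$. The hypothesis of
(i) is thus necessary.

Since $\xi^\circ\le\xi^\star$, with equality from $\hat t$ on, the same
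description shows that $x$ is always at least as large under $u^\star$ as under
$u^\circ$. By \eqref{xdot},
\[
\int_0^tu\,\dd\tau=\frac1c\ln\frac{1+cx(t)}{1+cx(0)}
+\int_0^t\frac{x}{1+cx}\,\dd\tau .
\]
Hence the ESS never leaves more resource than the cooperative strategy.

\subsection{The zero-sum game}

The payoff $J_m(u,u_m)-J(u)$ vanishes for $u_m=u$, so its supremum over $u_m$
is nonnegative. By (ii), the min-sup game of \cite{BGMA} has value zero, the
minimum is attained at $u^\star$, and the maximizing reply to $u^\star$ is
unique.

\subsection{Homogeneous problems}

The auxiliary theorem of \cite{BGMA} on homogeneous problems was not used
above. It can be checked one control at a time. Let $\dot y=f(y,u)$ in
$\mathbb R^d$ be stopped at the first time $t_1$ with $\mathcal T(y)=0$, at a
cost $K(y(t_1))+\int_0^{t_1}L(y,u)\,\dd t$. Assume that $f,\mathcal T,K,L$ are
homogeneous of degree one in $y$, and that $y_d$ stays positive. Write
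$y=y_d\cdot(x,1)$, and let a tilde denote evaluation at $(x,1)$. Then
\[
\dot x_i=\tilde f_i-x_i\tilde f_d,\qquad
y_d(t)=y_d(0)\rho(t),\quad \rho(t)=\exp\int_0^t\tilde f_d\,\dd\tau,
\]
and the stopping rule is $\tilde{\mathcal T}(x)=0$. Every control therefore
costs
\[
y_d(0)\Bigl[\rho(t_1)\tilde K(x(t_1))+\int_0^{t_1}\rho\,\tilde L(x,u)\,\dd t\Bigr].
\]
The bracket is the cost of a discounted problem in $x$ alone. Taking infima
gives the value $V(y)=y_dU(x)$, where $U$ is the value function of that
problem. In particular $U$ solves its Hamilton--Jacobi equation, under the
usual regularity assumptions of dynamic programming.

\subsection{Mixed strategies and mixed populations}

Let $u$ be $u^\circ$ or $u^\star$, with a singular phase. Suppose that
individuals $\omega$, drawn from a probability space, start with energy $p(0)$
and use jointly measurable pure controls $v(\omega,t)\in\{0,1\}$ with mean
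$u(t)$. The excess $\delta$ of an individual's energy over $p$ obeys
\eqref{delta} with $u_m=v$, and has mean zero. If $F$ is the mean number of
eggs, an integration by parts gives
\[
J(u)-F=\mathbb E\int_0^T(v-u)\delta\,\dd t
=\mathbb E\Bigl[\frac{\delta(T)^2}{2n(T)}
+\int_0^T\Bigl(1-\frac{cu}2\Bigr)\frac{\delta^2}{n}\,\dd t\Bigr].
\]
In (F), $\delta=0$ almost surely, and in the other phases $cu<2$. Also
$\delta\not\equiv0$, since $v\ne u$ in (S). Hence $F<J(u)$. This confirms the
conclusion of \cite{BGMA} that such a mixture of pure strategies cannot stand
in for the singular control.

\appendix
\section{Optimality of the cooperative strategy}

The following result goes back to \cite{AGM}. We prove it by the same device.

\begin{proposition}
For all coefficients and initial data allowed in the model, $u^\circ$ is the
unique maximizer of $J$.
\end{proposition}

Let $u=u^\circ$. Let the whole population use instead a control $v$, with
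energy $P$, resource $N$ and ratio $y=P/N$. By \eqref{comp}, $y\le x$ in (F)
and $y\ge x$ in (R).

\subsection{Large initial energy}

Suppose that $\hat t>0$ and $x(\hat t)>1/2$. Then $u\equiv0$, so $\e^tx$ is
constant. Since $\e^t\ell$ is largest at $\hat t$, we have $y\ge x>\ell$
throughout. Differentiating $\ell P$ gives
\[
J(v)=\ell(0)p(0)-\int_0^TvN(y-\ell)\,\dd t,
\]
which only $v=0$ maximizes.

\subsection{All other initial states}

Put $\eta=y$ for $t<\hat t$ and $\eta=\min(y,\ell)$ for $t\ge\hat t$. Define
$\zeta$ from $x$ in the same way. Then $\zeta$ is continuous, equal to $\ell$
in (E) and to $x$ elsewhere. Set
\[
h(r)=\frac{\ln(1+cr)}{c},\qquad s(r)=\frac r{1+cr},\qquad
G(r)=s(r)\,[1-k-h(r)],
\]
where $k(t)$ solves the linear equation $\dot k=-cG(\zeta)$, $k(T)=0$. Then
\[
G'(r)=(1+cr)^{-2}\,[1-k-h(r)-r].
\]
The bracket is strictly decreasing in $r$. Call $D$ its value at $r=\zeta$.

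In (E), substitution shows that $k=\ell-h(\ell)$, so $D=1-2\ell\ge0$. Before
(E), equation \eqref{xdot} gives
\[
\dot D=c\,s(x)D+(2+cx)\,[\phi^\circ(x)-u].
\]
The last term is zero in (S), positive in (R) and negative in (F). If (S) or
(R) occurs, then (E) starts at $\hat t$, where $D=0$. Integrating backward, we
get $D=0$ in (S), $D\le0$ in (R) and $D\ge0$ in (F). On the other hand,
$\eta\le\zeta$ in (F) and (E), and $\eta\ge\zeta$ in (R). So
$(\eta-\zeta)D\le0$ in every phase, whence $G(\eta)\le G(\zeta)$, with equality
only if $\eta=\zeta$.

Let $M=N+cP$, so that $\dot M=-cP$ and $P=Ms(y)$, and put
\[
Q=\frac1c\bigl[(k+h(\eta))M-\eta N\bigr].
\]
Then $Q(T)=0$, and $Q(0)$ does not depend on $v$. Since
$\partial Q/\partial\eta=M[s(y)-s(\eta)]$, the only possible jump of $Q$, at
$\hat t$, is downward. Call its size $j\ge0$. Almost everywhere,
\begin{align*}
\dot Q+(1-v)P={}&M[G(\eta)-G(\zeta)]-vN(y-\eta)\\
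&+M[s(y)-s(\eta)]\,[\dot\eta+1-k-h(\eta)].
\end{align*}
The last line vanishes. Indeed $y>\eta$ can occur only in (E), and then
$\eta=\ell$ and $\dot\eta+1=\ell=k+h(\ell)$. Therefore
\[
J(v)=Q(0)-j+\int_0^T\bigl\{M[G(\eta)-G(\zeta)]-vN(y-\eta)\bigr\}\dd t\le Q(0),
\]
with equality for $v=u$.

Conversely, equality forces $\eta=\zeta$ and $v(y-\eta)=0$ almost everywhere.
As in Section~\ref{s:ess}, this implies $(y-x)(v-u)\le0$. Then \eqref{comp} and
Gronwall's inequality give $y=x$, and hence $v=u$. \qed

\end{document}
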